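# Superlinear Convergence without an Error Bound for Multi-Block Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Deng, Hu and Wen recast multi-block convex composite optimization as a monotone system $F(w)=0$ derived from an augmented Lagrangian (AL). They proved superlinear convergence of a semismooth Newton method under partial smoothness, strict complementarity and a local error bound. We show that, for a different method, the error bound can be dropped entirely when the smoothness is $C^\infty$. No Hölderian bound or analyticity replaces it, and semialgebraic blocks need neither partial smoothness nor strict complementarity. The method alternates ellipsoid cuts with higher-order Newton-type models. It reaches $\|F(w)\|\le\varepsilon$ in $o(\log(1/\varepsilon))$ operations, counting all evaluations and all arithmetic. The result is sharp. If $F$ is only $C^p$, a superlinear rate under an error bound of exponent $\gamma$ can be guaranteed exactly when $\gamma p\ge1$. For $C^\infty$ data, no fixed superlinear rate holds on all instances.

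## 1. Introduction

This paper asks which regularity conditions are needed to solve the following multi-block convex problem at a superlinear rate:

$$
\min_{x_1,\dots,x_n}\ \sum_{i\in\mathcal I_1}h_i(x_i)+\sum_{i\in\mathcal I_2}h_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^{n-1}\mathcal A_ix_i+x_n=b. \tag{1.1}
$$

The sets $\mathcal I_1,\mathcal I_2$ partition $\{1,\dots,n\}$, with $n\in\mathcal I_2$, and the $\mathcal A_i$ are linear maps between Euclidean spaces. The function $h_i$ is convex and continuously differentiable for $i\in\mathcal I_1$, and proper closed convex for $i\in\mathcal I_2$.

Deng, Deng, Hu and Wen [4] express the KKT conditions as a monotone equation $F(w)=0$, with solution set $W^*$. They solve it by a regularized semismooth Newton method called ALPDSN. Their main theorem [4, Theorem 4.7] gives local Q-superlinear convergence under three hypotheses: $C^3$-partial smoothness, strict complementarity (SC), and the case $\gamma=1$ of the local error bound

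$$
\operatorname{dist}(w,W^*)\le\kappa\|F(w)\|^\gamma. \tag{1.2}
$$

They single out the error bound as the restrictive hypothesis and verify it for piecewise linear-quadratic data. Our aim is to remove it.

### 1.1. Particular cases

Problem (1.1) includes models $f(\mathcal Ax)+g(\mathcal Bx)+h(x)$ with a smooth loss and two regularizers. The loss alone can destroy (1.2). A hinge loss convolved with a smooth compactly supported kernel is flat at the edge of its zero set, so (1.2) fails there for every $\gamma>0$. The same happens for the convex $C^\infty$ function given by

$$
\psi(0)=\psi'(0)=0,\qquad \psi''(t)=e^{-1/t^2}\sin^2(1/t).
$$

Since $\psi''$ has infinitely many isolated zeros near $0$, this function is not subanalytic, nor definable in any o-minimal structure.

### 1.2. Literature review

#### 1.2.1. First-order algorithms

In fixed dimension, cutting plane methods solve monotone problems in $O(\log(1/\varepsilon))$ steps without an error bound [10, 19]. For scalar equations, hybrids of bisection and interpolation are classical [21]. Sikorski and Trojan [22] showed that the distance to a zero of infinite multiplicity cannot in general be reduced superlinearly. The bundle method of Charisopoulos and Davis [3] is superlinear, but assumes sharp growth.

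#### 1.2.2. Second-order algorithms

The local analysis in [4] builds on [12]. A later method for semidefinite programming [5] removes SC and keeps (1.2) with $\gamma=1$. Degenerate polyhedral projections are treated in [6]. The closest results on weakening the error bound are those of Mordukhovich, Yuan, Zeng and Zhang [18] and of Lee and Wright [15]. Their proximal Newton methods need $\gamma>1/2$ when the Jacobian is Lipschitz.

Other work exploits algebraic or analytic structure. It includes Renegar's algorithm for semialgebraic problems [20], an interior-point method under a predictor regularity condition [17], and an endgame for analytic systems of corank one [14]. For such data, a Łojasiewicz inequality supplies some exponent $\gamma>0$. We know of no earlier superlinear result for general smooth monotone systems in several variables that allows every exponent to fail.

### 1.3. Contributions

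Let $W(\varepsilon)$ be the number of operations a method performs before it produces a point with $\|F(w)\|\le\varepsilon$. Linear convergence corresponds to $W(\varepsilon)=O(\log(1/\varepsilon))$, and R-superlinear convergence to $W(\varepsilon)=o(\log(1/\varepsilon))$.

(1) **Superlinear convergence with no error bound.** Suppose the smooth blocks are $C^\infty$, and each remaining block is either semialgebraic or $C^\infty$-partly smooth with SC. Then $W(\varepsilon)=o(\log(1/\varepsilon))$ (Theorem 4.4 and Corollary 4.5). The cost of all subproblems is included.

(2) **A global guarantee.** It suffices that these conditions hold at one solution, which need not be known or isolated.

(3) **The exact role of smoothness.** If $F$ is $C^p$ and (1.2) holds, the threshold for superlinear convergence is $\gamma p=1$ (Theorems 4.6 and 4.7). The hypotheses of [4] are the case $p=2$, $\gamma=1$. No finite $p$ can replace $C^\infty$ in (1).

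(4) **A hierarchy of widths.** The new device is to localize the solution one direction at a time, with widths so far apart that fewer cuts compensate for more expensive models.

Several ingredients are borrowed. Shallow cuts come from [10], and discarding thin directions is used in [10, 13]. Nested cutting planes appear in [1], subproblems on small balls in [2], and time sharing between procedures in [16]. The subproblem solver is Renegar's [20].

### 1.4. Organization

Section 2 describes the nonlinear system and Section 3 the method. Section 4 proves the upper and lower bounds. Section 5 gives two applications, and Section 6 concludes.

### 1.5. Notations

We write $\mathbb B$ for the closed unit ball, $\Pi_C$ for the projection onto $C$, and $\operatorname{ri}$ for the relative interior. For $\sigma>0$, the Moreau envelope is $e_\sigma h(u)=\min_y\{h(y)+\frac\sigma2\|y-u\|^2\}$, and the minimizer is $\operatorname{prox}_{h/\sigma}(u)$. An *operation* is a real arithmetic operation, a comparison, a square root, or one evaluation of $F$ or of the map $G$ in Lemma 2.4.

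## 2. The nonlinear system of the AL saddle point

**Assumption 2.1.** Problem (1.1) has a KKT point.

This holds when a solution exists and Slater's condition is satisfied, as assumed in [4].

### 2.1. Saddle point problem

Put $x=(x_1,\dots,x_{n-1})$, $z=(z_i)_{i\in\mathcal I_2}$ and $w=(x,z)\in\mathbb R^N$. Define the affine maps $\mathcal B_ix=x_i$ for $i\in\mathcal I_2\setminus\{n\}$ and $\mathcal B_nx=b-\sum_{i<n}\mathcal A_ix_i$. Let $\mathcal L_i$ be their linear parts, and let $f(x)=\sum_{i\in\mathcal I_1}h_i(x_i)$. The AL function of [4] is

$$
\Phi(x;z)=f(x)+\sum_{i\in\mathcal I_2}\Big(e_\sigma h_i(\mathcal B_ix-z_i/\sigma)-\frac{\|z_i\|^2}{2\sigma}\Big).
$$

With $\pi_i(w)=\operatorname{prox}_{h_i/\sigma}(\mathcal B_ix-z_i/\sigma)$, the map $F=(\nabla_x\Phi,-\nabla_z\Phi)$ has components

$$
F_x=\nabla f(x)+\sum_{i\in\mathcal I_2}\mathcal L_i^*\big(\sigma(\mathcal B_ix-\pi_i(w))-z_i\big),\qquad F_{z_i}=\mathcal B_ix-\pi_i(w). \tag{2.1}
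$$

**Lemma 2.2** ([4]). *The map $F$ is continuous and monotone, and its zeros are the KKT points.*

*Proof.* The $i$th summand of $\Phi$ is convex in $x$. It equals

$$
\min_y\{h_i(y)+\tfrac\sigma2\|\mathcal B_ix-y\|^2-\langle z_i,\mathcal B_ix-y\rangle\},
$$

so it is concave in $z_i$. Thus $\Phi$ is $C^1$ and convex-concave, and $F$ is monotone. By (2.1), $F(w)=0$ means that $-z_i\in\partial h_i(\mathcal B_ix)$ for $i\in\mathcal I_2$ and $\nabla f(x)=\sum_i\mathcal L_i^*z_i$. ∎

### 2.2. Analysis of the nonlinear system

Let $p\in\{1,2,\dots,\infty\}$. Partial smoothness is meant as in [4, 7].

**Assumption 2.3.** There is $\tilde w=(\tilde x,\tilde z)\in W^*$ such that $f$ is $C^{p+1}$ near $\tilde x$, and each $h_i$ with $i\in\mathcal I_2$ satisfies one of the following:

- (a) $h_i$ is semialgebraic and is given by a formula;
- (b) $h_i$ is $C^{p+1}$-partly smooth at $\mathcal B_i\tilde x$, and SC holds: $-\tilde z_i\in\operatorname{ri}\partial h_i(\mathcal B_i\tilde x)$.

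The smoothness and SC hypotheses of [4] give this assumption with $p=2$ and all blocks of type (b).

**Lemma 2.4.** *Under Assumption 2.3,*

$$
F(w)=\Psi(w,G(w)), \tag{2.2}
$$

*where $\Psi$ is locally Lipschitz and semialgebraic, and $G$ is $C^p$ on a neighborhood of $\tilde w$.*

*Proof.* Let $G$ collect $\nabla f$ and the maps $\pi_i$ of the blocks of type (b). The other maps $\pi_i$ are Lipschitz, and they are semialgebraic by the Tarski–Seidenberg theorem. So (2.1) has the form (2.2). It remains to show that $\pi_i$ is $C^p$ near $\tilde w$ for a block of type (b).

Put $u=\mathcal B_i\tilde x$ and $\bar q=u-\tilde z_i/\sigma$. By partial smoothness, $h_i$ restricted to a $C^{p+1}$ manifold $\mathcal M\ni u$ is $C^{p+1}$. By SC and the identification theorem [7, 11], every pair $(u',v')\in\operatorname{gph}\partial h_i$ close to $(u,-\tilde z_i)$ has $u'\in\mathcal M$. Hence $\operatorname{prox}_{h_i/\sigma}(q)\in\mathcal M$ for $q$ near $\bar q$.

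Let $\varphi$ parametrize $\mathcal M$ with $\varphi(0)=u$, and set $\chi(s,q)=h_i(\varphi(s))+\frac\sigma2\|\varphi(s)-q\|^2$. Strong convexity gives

$$
\chi(s,\bar q)\ge\chi(0,\bar q)+\tfrac\sigma2\|\varphi(s)-u\|^2,
$$

so $\nabla^2_{ss}\chi(0,\bar q)\succ0$. For $q$ near $\bar q$, the proximal point is $\varphi(s(q))$, where $s(q)$ is small and $\nabla_s\chi(s(q),q)=0$. By the implicit function theorem, $s(\cdot)$ is $C^p$ near $\bar q$. ∎

From now on, $F$ may be any continuous monotone map of the form (2.2), with $\Psi$ locally Lipschitz and semialgebraic. The method takes a point $w^0$ and a radius $R>0$ with $\operatorname{dist}(w^0,W^*)\le R$. We call this pair *$p$-admissible* if $G$ is $C^p$ on a neighborhood of $w^0+2R\mathbb B$.

After replacing $F(w)$ by $F(w^0+Rw)$, we take $w^0=0$ and $R=1$. Let $\bar w$ be the point of the closed convex set $W^*$ nearest to $w^0$. The next lemma is a standard fact on Tikhonov regularization [9].

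**Lemma 2.5.** *For $\mu>0$, the map $F_\mu(w)=F(w)+\mu w$ has a unique zero $w_\mu$. Moreover,*

$$
\|w_\mu\|\le1,\qquad \|w_\mu-\bar w\|^2\le\operatorname{dist}(w_\mu,W^*)\to0\quad(\mu\to0).
$$

*Proof.* A continuous strongly monotone map has a unique zero. Monotonicity gives $\langle w_\mu,w_\mu-\bar w\rangle\le0$, so $\|w_\mu\|\le\|\bar w\|\le1$. For $\hat w=\Pi_{W^*}w_\mu$ we have $\langle\bar w,\hat w-\bar w\rangle\ge0$. Hence

$$
\|w_\mu-\bar w\|^2\le\langle\bar w,\bar w-w_\mu\rangle\le\langle\bar w,\hat w-w_\mu\rangle\le\operatorname{dist}(w_\mu,W^*).
$$

Finally, $\|F(w_\mu)\|\le\mu$, so every cluster point of $w_\mu$ as $\mu\to0$ lies in $W^*$. ∎

## 3. A Newton-type method with localization

A polynomial model is very accurate on a small cube, but without an error bound the residual does not tell us whether the cube contains a solution. Cuts do locate the solution. However, they only guarantee that the localization set becomes thin in one direction.

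We therefore freeze that direction, eliminate it by a model, and continue cutting in the others. Each new cut is more expensive. So we accept a much larger width in the next direction, and compensate with a model of higher degree.

### 3.1. Models of $F$

Let $e_1,\dots,e_j$ be orthonormal, with span $U$, and let $V=U^\perp$. Consider a point $c\in V$ and a cube

$$
Q=\Big\{\sum_{i\le j}s_ie_i:\ |s_i-a_i|\le r\Big\}\subset U.
$$

Let $\widehat G$ be the tensor-product interpolant of $y\mapsto G(y+c)$ on $Q$, with $d\ge2$ equally spaced nodes in each direction. It uses $d^j$ evaluations. For $j=0$, we have $Q=\{0\}$ and $\widehat G=G(c)$. The *model* is

$$
M(y)=\Psi(y+c,\widehat G(y))+\mu(y+c)\in\mathbb R^N,
$$

and the *model problem* is

$$
\text{find } y\in Q\ \text{ such that }\ \langle M(y),y'-y\rangle\ge0\quad\text{for all }y'\in Q. \tag{3.1}
$$

It has a solution because $M$ is continuous and $Q$ is compact and convex [9]. The model need not be monotone. For $j=N$, $d=2$ and $F=G$, this is essentially a regularized finite-difference Newton step restricted to $Q$.

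**Lemma 3.1.** *Let $G$ be $C^d$ near $2\mathbb B$, and put $K_d=\max_{2\mathbb B}\|D^dG\|$ and $c_N=2^N\sqrt N$. If $Q+c\subset2\mathbb B$, then*

$$
\|\widehat G(y)-G(y+c)\|\le K_d(c_Nr)^d\qquad(y\in Q).
$$

*Proof.* The Lebesgue constant of $d$ equally spaced nodes is at most $2^{d-1}$. The tensor-product operator therefore has norm at most $2^{N(d-1)}$. It reproduces the Taylor polynomial of degree $d-1$ at the center of $Q$, whose remainder is at most $K_d(\sqrt Nr)^d$. Since $1+2^{N(d-1)}\le2^{Nd}$, the bound follows. ∎

### 3.2. A globalized method

Identify $V$ with $\mathbb R^{N-j}$ through an orthonormal basis, and consider an ellipsoid $c+E\mathbb B\subset V$. A unit vector $\hat g$ is a *cut direction* if, for some solution $y$ of (3.1), the vector $g=E^\top\Pi_VM(y)$ satisfies

$$
\big\|g-\|g\|\hat g\big\|\le\frac{\|g\|}{4N}. \tag{3.2}
$$

The *shallow-cut update* [10, Section 3.3] replaces $c+E\mathbb B$ by an explicit ellipsoid containing

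$$
\{c+Eu:\ \|u\|\le1,\ \langle\hat g,u\rangle\le1/(2N)\}. \tag{3.3}
$$

It multiplies the volume by at most a constant $\vartheta=\vartheta(N)<1$. In dimension one, the set (3.3) is itself the new interval.

The integer $\alpha\ge2$ below is fixed in Section 3.3.

**Algorithm 1.** $\mathrm{Locate}(\mu,P)$, where $0<\mu\le1/4$ and $P\ge4$ is a power of two.

1. Set $d_0=2$, $d_{j+1}=Pd_j^{\alpha}$ and $r_j=\mu^{5/d_j}$. Set $U=Q=\{0\}$.
2. For $j=0,\dots,N-1$, perform stage $j$:
   - (a) Set $V=U^\perp$, $c=0$ and $E=I$.
   - (b) While every row of $E^{-1}$ has norm less than $1/r_{j+1}$, apply the shallow-cut update. If $\|c\|>1$, use $\hat g=E^\top c/\|E^\top c\|$. Otherwise use a cut direction of the model on $Q+c$ with $d=d_j$.
   - (c) Choose a row $v$ of $E^{-1}$ with $\|v\|\ge1/r_{j+1}$. Set $e_{j+1}=v/\|v\|\in V$ and $a_{j+1}=\langle e_{j+1},c\rangle$. Add $e_{j+1}$ to the basis of $U$. Let $Q$ be the cube with center $\sum_{i\le j+1}a_ie_i$ and half-side $r_{j+1}$.
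3. (Stage $N$.) With $c=0$ and $d=d_N$, return a point within $\mu^3$ of a solution of (3.1).

Induction on $j$ shows that

$$
16\le d_1\le\dots\le d_N\le P^\beta,\qquad \beta:=1+\alpha+\dots+\alpha^N. \tag{3.4}
$$

In particular, $\mu^{1/2}\le r_1\le\dots\le r_N$.

The best $P$ depends on unknown derivative bounds, so we try all values side by side. A point is accepted when

$$
\|F_\mu(w)\|\le\mu^2. \tag{3.5}
$$

*Procedure $1$* is a safeguard. It starts from $v_1=0$ and iterates $v_{t+1}=\Pi_{\mathbb B}(v_t-F_\mu(v_t)/(\mu t))$ until (3.5) holds. For $l\ge2$, *procedure $l$* runs $\mathrm{Locate}(\mu,2^l)$ and tests the output by (3.5). A run that returns no point is discarded.

**Algorithm 2.** For $k=1,2,\dots$:

1. Set $\mu=\mu_k:=2^{-2^k}$.
2. For $\nu=1,2,\dots$, run each procedure $l$ with $l^2\le2^\nu$ from its start, for at most $2^\nu/l^2$ operations.
3. As soon as a point passes (3.5), call it $w^k$ and go to the next $k$.

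Round $\nu$ costs $O(2^\nu)$ operations, because $\sum l^{-2}<\infty$. Thus, if procedure $l$ succeeds in $T$ operations, iteration $k$ costs $O(l^2T)$, with an absolute constant.

### 3.3. Solving the model problem

We use the following form of Renegar's theorem [20, Theorem 1.2]. Consider first-order formulas over the reals with a fixed number of variables, a fixed quantifier pattern and a fixed Boolean structure. Let the polynomials have real coefficients and degree at most $D\ge2$. Suppose the formula has a solution in $\rho\mathbb B$, and let $0<\eta<\rho$. Then a point within $\eta$ of a solution can be computed with

$$
D^{O(1)}\log\log(3+\rho/\eta)
$$

arithmetic operations and comparisons. The bound does not depend on the coefficients.

For $y=\sum s_ie_i$, problem (3.1) consists of the inequalities

$$
|s_i-a_i|\le r,\qquad \langle M(y),e_i\rangle\,(a_i\pm r-s_i)\ge0\qquad(i\le j).
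$$

The graph of $\Psi$ is given by a fixed formula, and $\widehat G$ has degree at most $Nd$. So the solutions of (3.1) are described by a formula of the above kind with $D=O(d)$.

The same is true of the nonempty set of unit vectors $g'$ such that $E^\top\Pi_VM(y)=\lambda g'$ for some solution $y$ and some $\lambda\ge0$. Approximating a point of this set within $1/(8N)$ and normalizing gives (3.2). Thus a cut needs only a fixed accuracy. High accuracy is needed once, in stage $N$, where we take $\rho=2$ and $\eta=\mu^3$.

Computing $\widehat G$ also takes $d^{O(1)}$ operations. Write $S=\log_2(1/\mu)$. We can therefore fix $\alpha$, depending only on $N$ and $\Psi$, such that

$$
\text{a cut in stage } j \text{ costs at most } d_j^\alpha,\qquad \text{stage } N \text{ costs at most } d_N^\alpha\log_2S. \tag{3.6}
$$

## 4. Convergence analysis

### 4.1. Global convergence

**Theorem 4.1.** *If $\operatorname{dist}(w^0,W^*)\le R$, every iteration of Algorithm 2 terminates. Moreover, $\|F(w^k)\|\le3\mu_k$ and $w^k\to\bar w$.*

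*Proof.* Fix $\mu$ and put $\delta_t=\|v_t-w_\mu\|^2$ in procedure 1. The map $F_\mu$ is bounded on $\mathbb B$ and $\mu$-strongly monotone, and $w_\mu\in\mathbb B$. Hence, for a constant $C_\mu$,

$$
\delta_{t+1}\le(1-2/t)\delta_t+C_\mu/t^2.
$$

Multiplying by $t(t-1)$ and summing gives $\delta_{t+1}\le C_\mu/t$ for $t\ge2$. So procedure 1 eventually passes (3.5).

By strong monotonicity, (3.5) gives $\|w^k-w_{\mu_k}\|\le\mu_k$. Therefore $\|F(w^k)\|\le\mu_k^2+\mu_k(1+\mu_k)\le3\mu_k$, and Lemma 2.5 gives $w^k\to\bar w$. ∎

### 4.2. Local convergence

#### 4.2.1. Localization

Let $(w^0,R)$ be $p$-admissible. Let $\Lambda\ge1$ be a Lipschitz constant both for $F$ on $2\mathbb B$ and for $\Psi$ on the set $\{(w,\zeta):\|w\|\le2,\ \|\zeta-G(w)\|\le1\}$. We study Algorithm 1 under the conditions

$$
d_N\le p,\qquad S\ge d_N\log_2(4N),\qquad 2^S\ge\Lambda\max\Big\{4,\ \max_{1\le j\le N}c_N^{d_j}K_{d_j}\Big\}. \tag{4.1}
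$$

The second condition implies $\mu\le r_N\le1/(4N)$.

**Lemma 4.2.** *Assume (4.1). In stage $j\le N$, suppose that $\Pi_Uw_\mu\in Q$ and $\|c\|\le1$. Then every solution $y$ of (3.1) satisfies*

$$
\|y+c-w_\mu\|\le\mu^3\qquad\text{or}\qquad\langle\Pi_VM(y),\Pi_Vw_\mu-c\rangle<0.
$$

*Proof.* The cube $Q$ has diameter at most $2\sqrt Nr_N\le1/2$ and contains a point of $\mathbb B$. Since $c\perp U$, it follows that $Q+c\subset2\mathbb B$.

For $j\ge1$ we have $r_j^{d_j}=\mu^5$. Lemma 3.1 and (4.1) then bound the interpolation error by $\mu^4/\Lambda$. For $j=0$ there is no error. In both cases, with $w=y+c$,

$$
\|M(y)-F_\mu(w)\|\le\mu^4.
$$

Taking $y'=\Pi_Uw_\mu$ in (3.1) gives $\langle M(y),y-\Pi_Uw_\mu\rangle\le0$. By strong monotonicity,

$$
\mu\|w-w_\mu\|^2\le\langle F_\mu(w),w-w_\mu\rangle\le\mu^4\|w-w_\mu\|+\langle\Pi_VM(y),c-\Pi_Vw_\mu\rangle.
$$

If $\|w-w_\mu\|>\mu^3$, the last term must be positive. ∎

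**Proposition 4.3.** *Under (4.1), $\mathrm{Locate}(\mu,P)$ returns a point satisfying (3.5). It uses at most*

$$
C\big(S/P+P^{\alpha\beta}\log_2S\big)
$$

*operations, where $C$ depends only on $N$ and $\alpha$.*

*Proof. Correctness.* We show by induction that $\Pi_Uw_\mu\in Q$ at the start of each stage. This is trivial for $j=0$. Suppose it holds for some $j<N$.

We first check that $\Pi_Vw_\mu$ stays in the ellipsoid throughout stage $j$. It is in the initial one because $\|w_\mu\|\le1$. Before a cut, write $\Pi_Vw_\mu=c+Eu$ with $\|u\|\le1$. By (3.3), it suffices to show that $\langle\hat g,u\rangle\le1/(2N)$. There are three cases.

- If $\|c\|>1$, then $\langle E^\top c,u\rangle=\langle c,\Pi_Vw_\mu-c\rangle<0$, so $\langle\hat g,u\rangle<0$.
- Suppose $\|c\|\le1$ and the second alternative of Lemma 4.2 holds for the solution used in (3.2). Then $\langle g,u\rangle<0$. Thus $g\ne0$, and (3.2) gives $\langle\hat g,u\rangle\le1/(4N)$.
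- Suppose $\|c\|\le1$ and the first alternative holds. Then $\|Eu\|\le\mu^3$. The loop condition gives $\|E^{-1}\|\le\sqrt N/r_{j+1}\le\sqrt N\mu^{-1/2}$. Hence $\|u\|\le\sqrt N\mu^{5/2}\le1/(2N)$.

At the end of the stage, the chosen row satisfies $|\langle v,\Pi_Vw_\mu-c\rangle|\le1$. Therefore

$$
|\langle e_{j+1},w_\mu\rangle-a_{j+1}|\le1/\|v\|\le r_{j+1}.
$$

The earlier coordinates satisfy the same bound by the induction hypothesis, since the half-sides do not decrease. This completes the induction.

In stage $N$ we have $V=\{0\}$, so the first alternative of Lemma 4.2 holds. The returned point $w$ is thus within $2\mu^3$ of $w_\mu$. By (4.1),

$$
\|F_\mu(w)\|\le2(\Lambda+\mu)\mu^3\le4\Lambda\mu^3\le\mu^2.
$$

*Cost.* In stage $j<N$, the quantity $|\det E^{-1}|$ starts at $1$ and grows by a factor of at least $1/\vartheta$ with each cut. While the loop continues, Hadamard's inequality gives $|\det E^{-1}|\le r_{j+1}^{-N}$. Since $\log_2(1/r_{j+1})=5S/d_{j+1}\ge1$, the stage makes $O(S/d_{j+1})$ cuts.

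By (3.6), each cut costs at most $d_j^\alpha=d_{j+1}/P$. So every stage $j<N$ costs $O(S/P)$. The parameters in step 1 need $O(\log d_N)$ multiplications and square roots, because each $d_j$ is a power of two. Stage $N$ costs at most $P^{\alpha\beta}\log_2S$ by (3.4) and (3.6). ∎

#### 4.2.2. Superlinear convergence

We now prove the main result. Put $\theta=1/(2\alpha\beta+3)$.

**Theorem 4.4.** *Let $F$ be continuous, monotone and of the form (2.2), and let $(w^0,R)$ be $p$-admissible. Then the iterates of Algorithm 2 converge to $\bar w$, and the following statements hold.*

*(i) If $p=\infty$, then $W(\varepsilon)=o(\log(1/\varepsilon))$.*

*(ii) If $p=\infty$ and $G$ is of Gevrey class, that is, $K_d\le A^dd^{sd}$ for some $A,s$ and all $d\ge1$, then $W(\varepsilon)=O\big((\log(1/\varepsilon))^{1-\theta}\big)$.*

*(iii) If $4^\beta\le p<\infty$, then $\limsup_{\varepsilon\to0}W(\varepsilon)/\log(1/\varepsilon)\le Cp^{-\theta}$, where $C$ depends only on $N$ and $\alpha$.*

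*(iv) If, in addition, (1.2) holds near $\bar w$ for some $\gamma\in(0,1]$, then the bounds in (i) and (ii) also apply to the cost of reaching $\|w^k-\bar w\|\le\varepsilon$.*

*Proof.* Convergence is Theorem 4.1. Let $T_k$ be the cost of iteration $k$, in which $S=2^k$. Whenever (4.1) holds with $P=2^l$, Proposition 4.3 and the time-sharing bound give

$$
T_k\le Cl^2\big(2^{k-l}+2^{l\alpha\beta}k\big). \tag{4.2}
$$

For small $\varepsilon$, the first index $k$ with $3\mu_k\le\varepsilon$ satisfies $2^k\le2\log_2(3/\varepsilon)$. By Theorem 4.1, $W(\varepsilon)\le T_1+\dots+T_k$ for this $k$.

Fix $l\ge2$ with $2^{l\beta}\le p$. The degrees $d_j$ do not depend on $k$, so (4.1) holds for all large $k$. Then (4.2) gives $\limsup_kT_k/2^k\le Cl^22^{-l}$. Summing over the iterations and enlarging $C$, we obtain

$$
\limsup_{\varepsilon\to0}\frac{W(\varepsilon)}{\log(1/\varepsilon)}\le Cl^22^{-l}.
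$$

If $p=\infty$, then $l$ is arbitrary, which proves (i). For (iii), take $l=\lfloor(\log_2p)/\beta\rfloor$ and use $\theta<1/\beta$.

For (ii), take $l=\lfloor k/(2\alpha\beta+2)\rfloor$ in iteration $k$. Then $d_N\le\sqrt S$, so $c_N^{d_j}K_{d_j}\le2^{O(\sqrt S\log S)}$, and (4.1) holds for large $k$. Also $2^{l\alpha\beta}k\le2^{k/2}k\le2^{k-l}$ for large $k$. Thus $T_k=O(k^22^{k-l})=O(2^{(1-\theta)k})$, and summation gives (ii).

For (iv), Lemma 2.5 and $\|F(w_\mu)\|\le\mu$ give $\|w^k-\bar w\|=O(\mu_k^{\gamma/2})$. This changes $\log(1/\varepsilon)$ only by a constant factor. ∎

**Corollary 4.5.** *Let (1.1) satisfy Assumptions 2.1 and 2.3 with $p=\infty$. No error bound is assumed.*

*(i) For every small enough $R$ and every $w^0$ with $\|w^0-\tilde w\|\le R$, Algorithm 2 converges to a KKT point, with $W(\varepsilon)=o(\log(1/\varepsilon))$.*

*(ii) If $f$ is $C^\infty$ everywhere and all blocks in $\mathcal I_2$ are semialgebraic, the same holds for every $w^0$ and every $R>0$ with $R\ge\operatorname{dist}(w^0,W^*)$.*

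*(iii) There is a method that needs neither $w^0$ nor $R$ and has $W(\varepsilon)=o(\log(1/\varepsilon))$.*

*Proof.* In (i) and (ii), the pair $(w^0,R)$ is $\infty$-admissible by Lemma 2.4 and the construction of $G$ in its proof. So Theorem 4.4 applies.

For (iii), enumerate the rational pairs $(w^0,R)$. Run one copy of Algorithm 2 for each pair, sharing time as in step 2, and record the point of smallest residual. By (i), some pair is admissible. If its index is $m$, sharing multiplies its cost by the constant $O(m^2)$. ∎

### 4.3. Sharpness

For finite $p$, a Hölderian error bound restores superlinear convergence, and cuts become unnecessary. The argument is elementary and close to the analysis of Newton methods with bounded steps [8]. We include it to locate the threshold and to cover the hypotheses of [4].

**Theorem 4.6.** *Let $G$ be $C^p$ near $\tilde w\in W^*$, with $1\le p<\infty$. Suppose (1.2) holds near $\tilde w$ with $\gamma p\ge1$. Given $w^k\notin W^*$, interpolate $G$ with $p+1$ nodes per direction on the cube of center $w^k$ and half-side $\rho_k=\kappa\|F(w^k)\|^\gamma$. Let $w^{k+1}$ minimize $\|\Psi(w,\widehat G(w))\|$ on this cube.*

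*If $w^0$ is close enough to $\tilde w$, the iteration either stops at a solution or converges to some $w^\infty\in W^*$ with*

$$
\|F(w^{k+1})\|=o(\|F(w^k)\|^{\gamma p}).
$$

*If $\gamma=1$, then also $\|w^{k+1}-w^\infty\|=o(\|w^k-w^\infty\|^p)$. Each step uses a fixed number of evaluations.*

*Proof.* The interpolant reproduces polynomials of degree $p$, and $D^pG$ is uniformly continuous near $\tilde w$. As in Lemma 3.1, the model error on the cube is at most $\eta(\rho_k)\rho_k^p$, where $\eta(\rho)\to0$ as $\rho\to0$. By (1.2), the cube contains a zero of $F$. Comparing $w^{k+1}$ with this zero gives

$$
\|F(w^{k+1})\|\le2\eta(\rho_k)\kappa^p\|F(w^k)\|^{\gamma p}.
$$

Near $\tilde w$, each step therefore at least halves the residual. Since $\|w^{k+1}-w^k\|\le\sqrt N\rho_k$, induction shows that the iterates stay near $\tilde w$. They converge, and $\|w^k-w^\infty\|=O(\rho_k)$. For $\gamma=1$, combine this with $\|F(w^k)\|=O(\|w^k-w^\infty\|)$. ∎

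For the lower bounds, take (1.1) with two scalar blocks, $\mathcal I_1=\{1\}$, $\mathcal A_1=0$, $b=0$ and $h_2=0$. Then

$$
F(x,z)=(h_1'(x),\,z/\sigma), \tag{4.3}
$$

and SC holds. The proof uses a bisection adversary in the tradition of [21, 22].

**Theorem 4.7.** *Consider a deterministic method that learns about $h_1$ only by evaluating $F$ and its derivatives, at points $w_{(1)},w_{(2)},\dots$.*

*(i) If $1\le p<\infty$ and $0<\gamma<1/p$, there is a convex $h_1\in C^{p+1}$ for which (1.2) holds and $\|F(w_{(k)})\|\ge8^{-(k+1)/\gamma}$ for all $k$.*

*(ii) For every sequence $\omega_k\to\infty$, there is a convex $h_1\in C^\infty$ for which $\|F(w_{(k)})\|\ge e^{-k\omega_k}$ for all $k$.*

*In both cases, $h_1'$ is Lipschitz, the solution $w^*$ is unique, and $\|w_{(k)}-w^*\|\ge8^{-k}/4$.*

*Proof.* Let $I_0=[0,1]$, and let $\xi_k$ be the $x$-coordinate of $w_{(k)}$. Divide $I_{k-1}$ into eight equal closed intervals. Let $I_k$ be the third or the sixth, chosen so that $\xi_k\notin I_k$.

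Let $\phi_k$ be a nondecreasing $C^\infty$ function that equals $0$ on $I_k$, $-1$ to the left of $I_{k-1}$, and $1$ to the right of $I_{k-1}$. We take each $\phi_k$ to be a rescaled translate of one of two fixed functions, so $\|\phi_k^{(m)}\|_\infty\le C_m8^{mk}$. For positive summable weights $\lambda_k$, fixed in advance, put

$$
h_1'=\sum_{k\ge1}\lambda_k\phi_k.
$$

Outside $I_k$, every $\phi_l$ with $l>k$ equals $-1$ on the left and $1$ on the right. So $h_1'$ is determined near $\xi_k$ by $I_1,\dots,I_k$ alone. The $k$th query can therefore be answered before the later intervals are chosen.

Let $\xi^*$ be the common point of the intervals. All the $\phi_l$ vanish at $\xi^*$ and are nondecreasing, so they never take opposite signs at the same point. Hence

$$
|h_1'(x)|\ge\lambda_{k+1}\quad\text{and}\quad|x-\xi^*|\ge8^{-k}/4\qquad\text{for }x\notin I_k.
$$

In particular, $\xi^*$ is the only zero of $h_1'$.

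For (i), take $\lambda_k=8^{-k/\gamma}$. Then $\sum\lambda_k8^{pk}<\infty$, so $h_1'$ is $C^p$ with bounded derivative. For $x\in I_{k-1}\setminus I_k$,

$$
|x-\xi^*|\le8^{1-k}=64\lambda_{k+1}^\gamma\le64|h_1'(x)|^\gamma,
$$

which gives (1.2) near the solution.

For (ii), take $\lambda_1=1$ and $\lambda_{k+1}=e^{-k\omega_k}$. Then $\sum\lambda_k8^{mk}<\infty$ for every $m$, so $h_1'$ is $C^\infty$ with bounded derivative. ∎

Thus Theorem 4.4(i) cannot be extended to any finite $p$, and its rate cannot be replaced by a fixed faster one. Without an error bound, it also cannot be extended from the residual to the distance.

**Remark 4.8.** A change of method is unavoidable. Take $h_1(x)=x^4/4$ near $0$ in (4.3). For every shift $\tau>0$, the ALPDSN step is $x^+=x-x^3/(3x^2+\tau)$. Hence $|x^+|\ge\frac23|x|$, and the residual decreases at most linearly.

## 5. Applications

### 5.1. Image restoration with a smooth loss

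Let $\psi$ be any convex $C^\infty$ function, for example one from Section 1.1, and let $\lambda>0$. Consider the following extension of the imaging model in [4]:

$$
\min_{u}\ \sum_j\psi\big((Au-b)_j\big)+\lambda\|Du\|_1\quad\text{s.t.}\quad0\le u\le255.
$$

Take $x_1=Au-b$, $x_2=u$ and $x_3=Du$. Add a block $x_4$ whose function is the indicator of $\{0\}$. The constraint in (1.1) becomes $(x_1-Ax_2,\ x_3-Dx_2)+x_4=(-b,0)$.

A solution exists by compactness, Slater's condition holds, and all nonsmooth blocks are semialgebraic. Corollary 4.5(ii) therefore applies for every $A$, $D$ and $b$. The same is true with a matrix or tensor nuclear norm in place of the $\ell_1$ norm.

### 5.2. Smooth convex conic programs

SC can also be avoided for constraints that are not semialgebraic. Consider

$$
\min_x f(x)\quad\text{s.t.}\quad q(x)\in-\mathcal K,
$$

where $\mathcal K$ is a closed convex semialgebraic cone with dual cone $\mathcal K^*$. Let $f$ and $q$ be $C^\infty$, with $f$ convex and $\langle y,q(\cdot)\rangle$ convex for every $y\in\mathcal K^*$. The AL function

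$$
\Phi(x;z)=\max_{y\in\mathcal K^*}\Big\{f(x)+\langle y,q(x)\rangle-\frac{\|y-z\|^2}{2\sigma}\Big\}
$$

is convex-concave. With $y=\Pi_{\mathcal K^*}(z+\sigma q(x))$, its monotone residual map is

$$
F(x,z)=\big(\nabla f(x)+q'(x)^*y,\ (z-y)/\sigma\big).
$$

The zeros of $F$ are the KKT points, and $F$ has the form (2.2) with $G=(\nabla f,q,q')$. By Theorem 4.4, every such program with a KKT point can be solved with $W(\varepsilon)=o(\log(1/\varepsilon))$. This includes smooth convex nonlinear programs and nonlinear semidefinite programs.

## 6. Conclusions

For $C^\infty$ data, superlinear convergence of the AL residual does not require an error bound, and SC is needed only for blocks that are not semialgebraic. For finite smoothness, the exact condition on a Hölderian error bound is $\gamma p\ge1$.

These are results about what is possible in the real-number model. The rate in Theorem 4.4 is R-superlinear in total work, and it belongs to Algorithm 2 rather than to ALPDSN. Its constants grow very quickly with the dimension, and we make no claim of practical efficiency. For finite $p$ and no error bound, the best constant in front of $\log(1/\varepsilon)$ lies between multiples of $1/p$ and $p^{-\theta}$. Its exact order remains open.
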